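\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Consistency and Limit Risk of the Minimum Norm Least Squares Estimator
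under Exchangeable Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum norm least squares estimator when the $d$ features, like
the $n$ individuals, are sampled from a population, so that the data form an
exchangeable array. We assume that the entries have finite variance and that a
fixed fraction of each individual's measurements are noisy. No linear model and
no spike structure are imposed. We show that if the regression function can be
approximated by linear combinations of the features, then interpolation of noisy
labels is consistent exactly when $d/n\to\infty$. When $n/d$ has a positive
limit, or the model is misspecified, we find the limit law of the prediction. It
is Gaussian around a weighted projection of the response, with weights that solve
a matrix scaling problem. For bounded features this gives the limit risk for
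every square integrable response, on both sides of the interpolation threshold.
We also give matching non asymptotic upper and lower bounds on the bias and the
variance, with no spectral gap condition.
\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can still predict well. The simplest
example is the \emph{minimum norm least squares} (MNLS) estimator. For the
\emph{high dimension, low sample size} (HDLSS) regime $d/n\to\infty$, which is
typical of genetic data, \citet{MN19} offered the following explanation. When
features are collected much faster than individuals, most new features repeat
what the old ones say. A few eigenvalues of the covariance then grow with $d$,
and the remaining directions absorb the noise at little cost. They proved this in
a spike model, with a fixed number of large eigenvalues, a linear response, and
independent principal component scores with four moments.

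The explanation is much more general than the theorem, because it refers only to
the way in which the data are collected. In this paper we ask whether that alone
is enough. We suppose that the features are drawn at random from a population of
possible measurements, as the individuals are drawn from a population of possible
subjects. This covers standard latent variable models for genotypes, counts and
ratings. The features may depend on the latent state of an individual in any
nonlinear way, and their noise may depend on it too. The number of spikes may grow
without bound, with no gap separating them from the rest of the spectrum, so that
some of them are too weak to be estimated consistently by principal component
analysis (PCA).

The answer is positive, provided that the measurements carry some noise, and the
estimator can be described exactly. Under second moments alone, it is consistent
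in well specified problems if and only if $d/n\to\infty$. More generally, its
prediction is asymptotically Gaussian. The mean and the variance are determined by
the linear span of the feature means and by the noise variances. The proof does
not estimate any sample eigenvector. We bound the fluctuations of the estimator
from below, which needs few moments, and then observe that these lower bounds
already account for its whole norm. They must therefore be equalities.

The model is described in Sections~\ref{sec:setup} and~\ref{sec:spike}, earlier
work in Section~\ref{sec:related}, and notation in Section~\ref{sec:notation}.
Section~\ref{sec:asymptotic} states the limit theorems and
Section~\ref{sec:nonasymptotic} the finite sample bounds.
Section~\ref{sec:discussion} shows what goes wrong without the assumptions. The
proofs are in Section~\ref{sec:proofs}, except for a bound on the smallest
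singular value, which is in Appendix~\ref{app:lsv}.

\subsection{Set up and assumptions}\label{sec:setup}

Let $X_{ij}$ be the value of feature $j\ge1$ on individual $i\ge0$, and let $Y_i$
be the response of that individual. Individuals $1,\dots,n$ are used for training
and individual $0$ for testing.

\begin{assumption}[Exchangeable features]\label{ass:exch}
There are three independent families $(U_i)$, $(V_j)$, $(\omega_{ij})$, each
i.i.d.\ in a Polish space, and measurable functions $F$ and $y$ not depending on
$n$ or $d$, such that
\[
X_{ij}=F(U_i,V_j,\omega_{ij}),\qquad Y_i=y(U_i),\qquad
\E[X_{11}^2]+\E[Y_1^2]<\infty .
\]
\end{assumption}

Here $U_i$ is the unobserved state of an individual, including any label noise,
and $V_j$ is the unobserved identity of a feature. The representation expresses a
symmetry and nothing more. Indeed, suppose that the law of the infinite table is
unchanged by permuting the individuals and by permuting the features. The theorem
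of \citet{Al81} and \citet{Ho79}, applied to the array $(Y_i,X_{ij})_{i,j}$, shows
that this law is a mixture of laws with the above representation.

Write $X_i=(X_{i1},\dots,X_{id})$, let $\bm X$ be the matrix with rows
$X_1,\dots,X_n$, and let $\bm Y=(Y_1,\dots,Y_n)$. The MNLS estimator, its
prediction and its risk are
\[
\hat\theta=\bm X^\dagger\bm Y,\qquad \hat Y=X_0^T\hat\theta,\qquad
R_n=\E[(Y_0-\hat Y)^2\mid\D],
\]
where $\D$ is the $\sigma$-field generated by the training data and
$V_1,\dots,V_d$.

Our second assumption says that no individual is measured perfectly. Call a real
random variable $\xi$ \emph{$\delta$-noisy} if $\PP(|\xi-x|\le\delta)\le1-\delta$
for all $x\in\R$.

\begin{assumption}[Noisy measurements]\label{ass:noise}
There are $\delta,p\in(0,1]$ such that, for almost every $u$, the set of $v$ for
which $F(u,v,\omega_{11})$ is $\delta$-noisy has probability at least $p$ under
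the law of $V_1$.
\end{assumption}

\subsection{Exchangeable features and the spike model}\label{sec:spike}

Let $m(u,v)$ and $S(u,v)$ be the mean and the variance of $F(u,v,\omega_{11})$,
and put $\varepsilon_{ij}=X_{ij}-m(U_i,V_j)$. We write $\E_u$ and $\E_v$ for
integration against the laws of $U_1$ and $V_1$. The noise levels of an individual
and of a feature are
\[
s(u)=\E_vS(u,v),\qquad t(v)=\E_uS(u,v).
\]
The square integrable function $m$ has a singular value expansion
$m(u,v)=\sum_l\sigma_l\varphi_l(u)\chi_l(v)$ with $\sigma_l>0$. Let $\F$ and $\F'$
be the closed linear spans in $L^2$ of the $\varphi_l$ and of the $\chi_l$. Then
$m(\cdot,v)\in\F$ and $m(u,\cdot)\in\F'$ for almost all $u$ and $v$.

Given the $V_j$, the individuals are i.i.d. Their second moment matrix is the Gram
matrix of the functions $m(\cdot,V_j)$, whose $l$-th eigenvalue is asymptotic to
$d\sigma_l^2$, plus the diagonal matrix with entries $t(V_j)$. Thus spikes appear
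without being assumed. Their number is $\dim\F$, which may be infinite. The risk
of a coefficient vector $\theta$ is
\begin{equation}\label{eq:risk}
\E_u\Big[\Big(y(u)-\sum_j\theta_jm(u,V_j)\Big)^2\Big]+\sum_jt(V_j)\theta_j^2 .
\end{equation}
Hence no linear predictor has risk below $R^*=\E_u[(y-f^*)^2]$, where $f^*$ is the
orthogonal projection of $y$ on $\F$.

We call the problem \emph{well specified} if $U_i=(U_i',U_i'')$, the features
depend on $U_i$ only through $U_i'$, and the regression function
$\E[Y_i\mid U_i']$ belongs to $\F$. This function is then $f^*$, and no predictor
based on the features, linear or not, has risk below $R^*$.

\begin{example}
The equicorrelated Gaussian design
$X_{ij}=\sqrt\rho\,U_i'+\sqrt{1-\rho}\,\omega_{ij}$, $0<\rho<1$, has the
covariance used as the running example by \citet{MN19}. Here $\dim\F=1$ and $S$ is
constant.
\end{example}

\begin{example}
Let $X_{ij}$ be a genotype, binomial with two trials and allele frequency
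$q(U_i,V_j)$, for an arbitrary function $q$. Assumption~\ref{ass:noise} holds if,
for each individual, a fraction $p$ of the markers have frequency in
$[\delta,1-\delta]$, with $\delta<1/2$.
\end{example}

\begin{example}\label{ex:binary}
Let $U_i'$ have any law on $\R^k$, let $V_j$ have full support in $\R^k$, and let
$X_{ij}$ be Bernoulli with mean $\frac14+\frac12\exp(-\|U_i'-V_j\|^2)$.
Assumption~\ref{ass:noise} holds with $p=1$. Gaussian convolution is injective, so
$\F$ contains all square integrable functions of $U_i'$. Every response is then
well specified.
\end{example}

\subsection{Related work}\label{sec:related}

\citet{BLLT20} and \citet{TB23} bound the risk of the MNLS estimator for
sub-Gaussian designs, with lower bounds under independence assumptions.
\citet{HMRT22} and \citet{CM24} give exact formulas when the whitened covariates
have independent coordinates or satisfy a concentration property. In our model the
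whitened covariates may be strongly dependent and may have only two moments.
\citet{BS24} obtain upper bounds for kernels under conditions on the
eigenfunctions. The recent results of \citet{BS26} and \citet{ALSS26} extend
benign overfitting to other norms, under concentration assumptions.

The closest models are those of \citet{BSW22}, who treat linear factor regression
with sub-Gaussian factors and noise, and of \citet{LSS23}, who add independent
noise to random features. \citet{MMM22} analyze random features under
hypercontractivity and a spectral gap. These works contain the idea that many
weak directions act as a ridge penalty. \citet{Sh23} showed, assuming nearly
orthogonal tails, that a misspecified interpolator approaches a weighted least
squares fit. The case $\phi=0$ of Theorem~\ref{thm:limit} below has his weights.
\citet{Hol21} proved a general lower bound of order $n/(d-n)$ on the expected
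variance, which is related to the necessity part of
Theorem~\ref{thm:consistency}.

The fixed point equations that we use are the classical ones for matrices with a
variance profile \citep{HLN07,AEK17}. \citet{BDM24} apply them to ridge and
ridgeless regression with independent centered entries and a random effects linear
model. Our additions are an arbitrary latent signal, a response that need not
follow any model, and an unbounded variance profile with only two moments.

Among the tools, the deletion of one row and one column follows
\citet{EBBLY13}, and the use of exchangeability between test and training points
is as in \citet{MR22}. The appendix combines the decomposition of the sphere of
\citet{RV09} with the random rounding of \citet{Li21}. For i.i.d.\ entries, see
\citet{Ti16}.

\subsection{Notations}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
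Frobenius norm, $\dagger$ for the pseudo-inverse and $\Rightarrow$ for convergence
in law. A function $f$ of $u$ also denotes the vector $(f(U_i))_i$, and likewise
for functions of $v$. Identities between such functions hold almost everywhere,
and $\perp$ refers to $L^2$. Limits are taken as $n,d\to\infty$. The positive
constants $c$ and $C$ do not depend on $n$ or $d$ and may change from line to
line.

\section{Main results}

\subsection{Consistency and limit risk of the MNLS estimator}\label{sec:asymptotic}

\begin{theorem}\label{thm:consistency}
Let Assumptions~\ref{ass:exch} and~\ref{ass:noise} hold and let $\limsup n/d<p$.
Then $\hat\theta$ interpolates the training data with probability tending to one.
If the problem is well specified and $R^*>0$, then
\[
\hat Y-\E[Y_0\mid U_0']\to0\ \text{ in probability}
\qquad\text{if and only if}\qquad d/n\to\infty .
\]
\end{theorem}

\begin{remark}
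The ratio $d/n$ may diverge at any speed. In Example~\ref{ex:binary}, linear
interpolation of the raw binary features learns every regression function under
every latent distribution, with no tuning.
\end{remark}

Theorem~\ref{thm:consistency} follows from a description of the estimator whenever
$n/d\to\phi\in[0,\infty)$. One proof covers three cases, which we index by two
parameters $\eta_1,\eta_2$.
\begin{enumerate}[label=(\Roman*)]
\item \emph{Interpolation.} Assumption~\ref{ass:noise} holds, $\phi<p$, and
$(\eta_1,\eta_2)=(0,1)$.
\item \emph{Ordinary least squares.} Assumption~\ref{ass:noise} holds with the
roles of $u$ and $v$ exchanged, $\phi>1/p$, and $(\eta_1,\eta_2)=(1,0)$.
\item \emph{Ridge regression.} Here $\eta_1,\eta_2>0$, and $\hat\theta$ is replaced
by the minimizer of $\|\bm Y-\bm X\theta\|^2+\eta_1\eta_2d\|\theta\|^2$.
Assumption~\ref{ass:noise} is not needed.
\end{enumerate}
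If all entries are $\delta$-noisy, then (I) and (II) cover the MNLS estimator for
every $\phi\ne1$. The limit is expressed through weights $a$ on individuals and
$b$ on features, defined by
\begin{equation}\label{eq:scaling}
\frac1{a(u)}=\eta_1+\E_v[S(u,v)b(v)],\qquad
\frac1{b(v)}=\eta_2+\phi\,\E_u[S(u,v)a(u)].
\end{equation}
Lemma~\ref{lem:diag} shows that this system has a unique bounded positive solution.
Put $\pi(u,v)=a(u)S(u,v)b(v)$, and for $h\ge0$ define
\[
(Th)(u)=\phi\,\E_v\big[\pi(u,v)\,\E_{u'}[\pi(u',v)h(u')]\big].
\]
For misspecified responses we use a weak form of the usual requirement that the
residual times a feature has finite variance.

\begin{definition}[Regular response]\label{def:regular}
The response is \emph{regular} if $y=f+e$, where $f\in\F$ and $e$ is a limit in
$L^2$ of functions $e'$ such that $ae'\perp\F$ and $\E[e'(U_1)^2X_{11}^2]<\infty$.
\end{definition}

Every well specified response is regular, with $f=f^*$. Moreover, \emph{every}
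square integrable response is regular if $\dim\F<\infty$ or if
$\E[X_{11}^2\mid U_1]$ is bounded (Lemma~\ref{lem:regular}).

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass:exch} hold, let $n/d\to\phi$, and suppose that we are in
one of the cases (I)--(III). For a regular response, let
\begin{equation}\label{eq:limit}
f=\operatorname*{arg\,min}_{g\in\F}\E_u[a(y-g)^2],\qquad e=y-f,\qquad
\tau=\frac1a\sum_{k\ge1}T^k(ae^2).
\end{equation}
Then $\tau$ is finite and the following hold.
\begin{enumerate}
\item The bounded Lipschitz distance between the conditional law of $\hat Y$ given
$(\D,U_0)$ and the normal law $\mathcal N(f(U_0),\tau(U_0))$ tends to zero in
probability.
\item Suppose that the entries $X_{ij}$ are bounded, or that $\dim\F<\infty$ and
$t$ is bounded. Then, for every square integrable response,
\[
R_n\to\E_u[e^2]+\E_u[\tau]\qquad\text{in probability}.
\]
\end{enumerate}
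\end{theorem}

\begin{remark}
In the HDLSS regime the interpolator has $a=1/s$ and $\tau=0$. So it converges to
the projection of $y$ on $\F$ in which individuals are weighted by the inverse of
their noise level. This is the best linear predictor $f^*$ if and only if
$(y-f^*)/s\perp\F$. In particular, if the entries are bounded and $s$ is constant,
then $R_n\to R^*$ for every square integrable response.
\end{remark}

\begin{remark}
Suppose that $s$ and $t$ are constant, although $S$ need not be. In cases (I) and
(II) the weights are then constant and $T1=\min(\phi,1/\phi)$. The limit risk is
\[
\frac{R^*}{1-\min(\phi,1/\phi)} .
\]
All such tables have the same double descent curve, whatever the latent space, the
function $m$ and the response. For a general $S$ the weights depend on $\phi$, so
that adding features can change the function that is being estimated.
\end{remark}

\subsection{Non asymptotic bounds for the MNLS estimator}\label{sec:nonasymptotic}

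For finite samples we take the linear model of \citet{MN19}. The $X_i$ are i.i.d.,
and $Y_i=X_i^T\theta+\xi_i$, with independent centered noise of variance
$\sigma^2$. Let $\lambda_j$ and $q_j$ be the eigenvalues and orthonormal
eigenvectors of $\Sigma=\E[X_1X_1^T]$. The excess risk given $\bm X$ is the sum of
the squared bias and the variance,
\[
B_{\bm X}(\theta)^2=\|\Sigma^{1/2}(I-\bm X^\dagger\bm X)\theta\|^2,\qquad
\mathcal V_{\bm X}=\sigma^2\|\Sigma^{1/2}\bm X^\dagger\|_F^2 .
\]
In the next theorem the features are fixed and need not be exchangeable. Their law
may depend on $n$ and $d$ in any way.

\begin{theorem}\label{thm:finite}
Suppose that $X_1\in[-1,1]^d$, and that conditionally on some latent variable its
coordinates are independent and at least $pd$ of them are $\delta$-noisy. There
are $c,C>0$, depending only on $\delta$ and $p$, such that for $d\ge C$,
$2\le n\le pd/2$ and all $\theta\in\R^d$,
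\begin{equation}\label{eq:bias}
c\sum_j\frac{\lambda_j(q_j^T\theta)^2}{(1+n\lambda_j/d)^2}
\le\E[B_{\bm X}(\theta)^2]\le
C\sum_j\frac{\lambda_j(q_j^T\theta)^2}{(1+n\lambda_j/d)^2}+e^{-cd}\|\theta\|^2 .
\end{equation}
Moreover, there is an event $\Ev$ of probability at least $1-e^{-cd}$ such that
\begin{equation}\label{eq:var}
\frac{c\sigma^2}n\sum_j\min\Big(1,\frac{n\lambda_j}d\Big)^2
\le\E[\mathcal V_{\bm X}\one_\Ev]\le
\frac{C\sigma^2}n\sum_j\min\Big(1,\frac{n\lambda_j}d\Big)^2 .
\end{equation}
\end{theorem}

\begin{remark}
There is no spectral gap and no logarithm in these bounds, and nothing is assumed
about the distribution of the principal component scores. With $\bar m$ spikes
above $d/n$ and a bulk of order one, the variance is of order
$\sigma^2(\bar m/n+n/d)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{What if the assumptions fail?}

In each example below we first let $d\to\infty$ with $n$ fixed. The conclusion then
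holds along sequences in which $d$ grows fast enough.

\paragraph{Infinite variance.}
Let $Y_i=U_i$ be standard normal and $X_{ij}=U_i+\omega_{ij}$, with
$\E[\omega_{11}^2]=\infty$. Given the $U_i$, the columns of $\bm X$ are i.i.d.,
and each nonzero linear form of a column has infinite second moment. So the
smallest eigenvalue of $\bm X\bm X^T/d$ diverges, and
$|\sum_j\hat\theta_j|\le\sqrt d\|\hat\theta\|\to0$. The prediction is
asymptotically independent of $Y_0$. Thus the moment condition on the features
cannot be weakened.

\paragraph{Nearly noiseless individuals.}
Let $X_{ij}=1+U_i'\omega_{ij}$, with $U_i'$ uniform on $[0,1]$, and let the
$\omega_{ij}$ and $Y_i$ be independent standard normal variables. The prediction
tends to $\sum_iY_i(U_i')^{-2}/(1+\sum_i(U_i')^{-2})$. The largest of the
$(U_i')^{-2}$ and their sum are both of order $n^2$, so this does not tend to
zero. Hence Assumption~\ref{ass:noise} cannot be replaced by $S>0$.

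\paragraph{Unbounded features with infinitely many spikes.}
The second part of Theorem~\ref{thm:limit} does not follow from any moment
condition. Take a rapidly increasing sequence $(n_l)$, and disjoint sets $A_l$ and
$B_l$ of probabilities $2^{-l-1}$ and $1/(ln_l)$. With independent signs $V_{jl}$
and $\omega_{ij}$, put
\[
g_l=n_l^{-1/2}\one_{A_l}+4^l\one_{B_l},\qquad
X_{ij}=\sum_lg_l(U_i)V_{jl}+\omega_{ij},\qquad y=\sum_l\one_{A_l}.
\]
The entries are sub-Gaussian. The response is regular, since $e$ can be restricted
to finitely many of the sets $A_l\cup B_l$. As $d\to\infty$ the estimator becomes
ridge regression on the $g_l$ with unit penalty. At $n=n_l$, with probability
tending to one, no training point lies in $B_l$ and the coefficient of $g_l$ is at
least $2^{-l-3}\sqrt{n_l}$. Then $R_n\ge4^{l-3}/l$. The risk diverges along this
sequence, although the prediction converges in probability.

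\subsection{Comparison with \citet{MN19}}

The bounds of \citet{MN19} pass through the consistency of the leading sample
eigenvectors. This requires separated spikes with $d/(n\lambda_j)\to0$. They ask
for a lower bound on the bias when $d/(n\lambda_j)\to c_j\in(0,\infty)$, and note
that their approach would need information on the remaining eigenvectors. For
$\theta=q_j$, Theorem~\ref{thm:finite} shows that the squared bias, divided by the
risk of the null estimator, is of order $c_j^2/(1+c_j)^2$. This behavior is now
known for Gaussian designs \citep{TB23,CM24}. Here it holds for all bounded latent
variable designs with noisy measurements.

Our theorems do not formally contain theirs. Their designs need not be
exchangeable or bounded, and their convergence is almost sure.

\subsection{Further directions}

The condition $\phi<p$ cannot be relaxed in general, since the features that are
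not noisy may all vanish. For a particular profile $S$ a weaker condition may be
enough. Two other cases remain open. One is that of sparse tables, in which
$\delta$ or $p$ tends to zero with $n$. The other is that of features with local
dependence, such as neighboring genetic markers.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Until Section~\ref{sec:finiteproof} we work in one of the cases (I)--(III), with
any $y\in L^2$. We add the test individual to the table. Let $N=n+1$ and
\[
\sX=d^{-1/2}(X_{ij})_{0\le i\le n,\ 1\le j\le d},\qquad
H=\begin{pmatrix}\eta_1I_N&\sX\\-\sX^T&\eta_2I_d\end{pmatrix}.
\]

\begin{lemma}\label{lem:inverse}
There is a constant $C_0$ such that $\Ev_+=\{\|H^{-1}\|\le C_0\}$ has probability
tending to one. The same holds after deleting one row or one column of $\sX$. If
the entries are bounded, then $\PP(\Ev_+^c\mid U_0)\le Ce^{-cd}$.
\end{lemma}

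\begin{proof}
In case (III), $z^THz\ge\min(\eta_1,\eta_2)\|z\|^2$, so we can take $\Ev_+$ to be
the whole space. In case (I), fix $p'\in(\phi,p)$. Given all the $U_i$ and $V_j$,
the entries are independent. By Hoeffding's inequality, each row has at least
$p'd$ entries that are conditionally $\delta$-noisy, except with probability
$Ne^{-cd}$. Also $\|\sX\|_F^2/N\to\E[X_{11}^2]$ in probability, by truncation and a
variance computation. Proposition~\ref{prop:lsv} gives $\sX\sX^T\succeq cI$ with
probability tending to one. Up to sign and transposition, the blocks of $H^{-1}$
are $(\sX\sX^T)^{-1}$, $\sX^\dagger$ and $I-\sX^\dagger\sX$, so they are bounded.
Case (II) follows by transposition. For bounded entries the bound on the Frobenius
norm is deterministic, and the other failure probabilities stay exponentially small
when $U_0$ is fixed.
\end{proof}

Let $G=H^{-1}$ on $\Ev_+$ and $G=0$ elsewhere. With $J=\operatorname{diag}(I,-I)$
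we have $G^T=JGJ$. The diagonal blocks of $G$, which we call $Q$ (of size $N$) and
$\Pi$ (of size $d$), are symmetric and positive semidefinite. Define
\[
(\alpha,\vartheta)=G(y,0),\qquad\gamma=\sqrt{d/N}\,\vartheta .
\]
Multiplying $H(\alpha,\vartheta)=(y,0)$ by $(\alpha,\vartheta)$, and using
exchangeability, we obtain
\begin{gather}
\frac{y^T\alpha}N=\eta_1\frac{\|\alpha\|^2}N+\eta_2\frac{\|\gamma\|^2}d,
\label{eq:energy}\\
\E[\alpha_0^2]+\E[\gamma_1^2]\le C_0^2\,\E_u[y^2].\label{eq:apriori}
\end{gather}

The superscript $(0)$ marks the same objects with row $0$ deleted, and $[1]$ marks
them with column $1$ deleted. The normalizations are unchanged, and each inverse is
set to zero outside its own good event. On that event,
$\hat\theta=\vartheta^{(0)}/\sqrt d$ in all three cases. Let
$x=(X_{i1})_{0\le i\le n}$. With probability tending to one, the Schur complement
formula gives
\begin{align}
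\frac1{Q_{00}}&=\eta_1+\frac{X_0^T\Pi^{(0)}X_0}d,&
\frac{\alpha_0}{Q_{00}}&=Y_0-\hat Y=Y_0-\frac{\sqrt N}d\sum_jX_{0j}\gamma_j^{(0)},
\label{eq:row}\\
\frac1{\Pi_{11}}&=\eta_2+\frac{x^TQ^{[1]}x}d,&
\frac{\gamma_1}{\Pi_{11}}&=\frac1{\sqrt N}\sum_iX_{i1}\alpha_i^{[1]}.
\label{eq:col}
\end{align}
By the same formula, restoring the deleted row or column changes the rest of $G$ by
a matrix of rank one and norm at most $2C_0$. It changes the other coordinates of
$(\alpha,\vartheta)$ by
\begin{equation}\label{eq:change}
\alpha_0G^{(0)}(0,X_0)/\sqrt d\qquad\text{or}\qquad
-\vartheta_1G^{[1]}(x,0)/\sqrt d ,
\end{equation}
and both vectors have norm $O_\PP(1)$.

The next lemma takes the place of PCA consistency. It says that $G$ nearly
annihilates the directions that carry the signal.

\begin{lemma}\label{lem:signal}
For $f\in\F$ and $g\in\F'$,
\[
\E\|G(f,0)\|^2=o(N),\qquad\E\|G(0,g)\|^2=o(d).
\]
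The same holds for $G^{(0)}$ and $G^{[1]}$.
\end{lemma}

\begin{proof}
Since $\|G\|\le C_0$, it suffices to treat dense sets of $f$ and $g$. Let
$f=\E_v[m\chi]$ with $\chi$ bounded, and put $z_j=\chi(V_j)/\sqrt d$. Given $U_i$,
the coordinate $(\sX z)_i$ is an average of $d$ i.i.d.\ variables with mean
$f(U_i)$. So $\E\|f-\sX z\|^2\le CN/d$. Since
$(f,0)=H(0,z)+(f-\sX z,-\eta_2z)$, we get $\E\|G(f,0)\|^2\le C$.

Similarly, let $g=\E_u[m\psi]$ with $\psi$ bounded, and put
$z_i=\sqrt d\,\psi(U_i)/N$. Then $\|z\|^2$ and $\E\|g-\sX^Tz\|^2$ are at most
$Cd/N$, and $(0,g)=-H(z,0)+(\eta_1z,g-\sX^Tz)$.
\end{proof}

We shall take limits of empirical measures
\[
\sP_n=\frac1N\sum_i\delta_{(U_i,r_i)},\qquad\sQ_n=\frac1d\sum_j\delta_{(V_j,z_j)},
\]
where the Euclidean marks $r_i$ and $z_j$ are permuted together with the rows and
columns of the table. If $r_0$ and $z_1$ are tight, then every subsequence has a
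further subsequence along which $(\sP_n,\sQ_n)\Rightarrow(\sP,\sQ)$, a pair of
random probability measures. We call this pair a \emph{limit point}. The first
marginals of $\sP$ and $\sQ$ are the laws of $U_1$ and $V_1$.

\begin{lemma}\label{lem:limits}
Along such a subsequence, $(\sP_n,\sQ_n,V_1,z_1)\Rightarrow(\sP,\sQ,V,z)$, where
$(V,z)$ has law $\sQ$ given $(\sP,\sQ)$. The following quantities converge jointly
with these variables to the corresponding expressions in the limit:
\begin{enumerate}
\item any fixed measurable function of $V_1$;
\item $\int K(u,V_1)\chi(r)\,d\sP_n$, if $K$ is integrable and $\chi$ is bounded
and almost surely continuous $\sP$-almost everywhere;
\item $\int g(u)r\,d\sP_n$, if $g\in L^2$ and $\E\|r_0\|^2$ is bounded.
\end{enumerate}
The same holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
By exchangeability, $(V_1,z_1)$ has law $\sQ_n$ given $(\sP_n,\sQ_n)$. This
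property passes to the limit. The remaining claims follow from the continuous
mapping theorem when the functions of $u$ and $v$ are bounded and continuous, after
truncating $r$ in the third one. General functions are approximated by these in
measure, in $L^1$ and in $L^2$ respectively. The errors are small uniformly in $n$,
and in the limit, because the laws of the latent variables are fixed.
\end{proof}

\subsection{The weights}

\begin{lemma}\label{lem:diag}
The system \eqref{eq:scaling} has a unique bounded positive solution. Moreover,
$Q_{00}-a(U_0)\to0$ and $\Pi_{11}-b(V_1)\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Uniqueness.} The system can be written as
\begin{equation}\label{eq:marginals}
\eta_1a+\E_v\pi=1,\qquad\eta_2b+\phi\,\E_u\pi=1 .
\end{equation}
Let $(ar,bz)$ be another solution, with positive functions $r(u)$ and $z(v)$.
Subtraction gives
\[
\eta_1a(r-1)+\E_v[\pi(rz-1)]=0,\qquad\eta_2b(z-1)+\phi\,\E_u[\pi(rz-1)]=0 .
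\]
Multiply these by the bounded functions $\phi\frac{r-1}{r+1}$ and
$\frac{z-1}{z+1}$, integrate and add:
\[
\phi\eta_1\E_u\frac{a(r-1)^2}{r+1}+\eta_2\E_v\frac{b(z-1)^2}{z+1}
+2\phi\,\E_u\E_v\frac{\pi(rz-1)^2}{(r+1)(z+1)}=0 .
\]
In each case $\phi\eta_1>0$ or $\eta_2>0$. So $r=1$ or $z=1$, and
\eqref{eq:scaling} gives the other equality.

\emph{Existence and convergence.} Write $x=m(\cdot,V_1)+\varepsilon$, with
$\varepsilon=(\varepsilon_{i1})_i$. The matrix $G^{[1]}$ and the $U_i$ are
independent of $V_1$, and $m(\cdot,V_1)\in\F$. Lemma~\ref{lem:signal}, applied
given $V_1$, yields $\|Q^{[1]}m(\cdot,V_1)\|=o_\PP(\sqrt N)$. Therefore
\[
\frac{x^TQ^{[1]}x}N=\frac{\varepsilon^TQ^{[1]}\varepsilon}N+o_\PP(1)
=\frac1N\sum_iS(U_i,V_1)Q^{[1]}_{ii}+o_\PP(1).
\]
For the second equality, condition on the latent variables and the other columns,
truncate each $\varepsilon_{i1}$ at level $L$ and recenter it. The normalized
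quadratic form then has conditional variance $O(L^4/N)$. The error of truncation
tends to zero in $L^1$ as $L\to\infty$, uniformly in $n$.

Next, $\sum_i(Q_{ii}-Q_{ii}^{[1]})^2\le4C_0^2$ with probability tending to one. As
$S$ is integrable, we may replace $Q^{[1]}_{ii}$ by $Q_{ii}$ in the last display.
The same argument applies to row $0$. By \eqref{eq:row} and \eqref{eq:col},
\[
Q_{00}\Big(\eta_1+\frac1d\sum_jS(U_0,V_j)\Pi_{jj}\Big)\to1,\qquad
\Pi_{11}\Big(\eta_2+\frac\phi N\sum_iS(U_i,V_1)Q_{ii}\Big)\to1
\]
in probability. Take a limit point for the marks $Q_{ii},\Pi_{jj}\in[0,C_0]$. By
Lemma~\ref{lem:limits}, almost surely $\sP$ and $\sQ$ are carried by the graphs of
two functions that solve \eqref{eq:scaling}. So a bounded positive solution
exists, and by uniqueness it is the same for every limit point. The first item of
Lemma~\ref{lem:limits} now gives the convergence.
\end{proof}

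The operator $T$ has a symmetric nonnegative kernel. By \eqref{eq:marginals},
\begin{equation}\label{eq:kappa}
\kappa:=1-T1=\eta_1a+\eta_2\E_v[\pi b]>0 .
\end{equation}
Thus $T$ describes a random walk on individuals that is killed with probability
$\kappa$ at each step. The walk is killed eventually. Indeed, $T^k1$ decreases to a
function $h$ with $Th=h$, so that $\E_u[\kappa h]=\E_u[h-Th]=0$ and $h=0$. Hence
$\sum_{k\ge0}T^k\kappa=1$, and by symmetry
\begin{equation}\label{eq:mass}
\E_u\Big[\kappa\sum_{k\ge0}T^kg\Big]=\E_u[g]\qquad\text{for every }g\ge0 .
\end{equation}

\subsection{Lower bound on the variance of the MNLS estimator}\label{sec:cavity}

Fix a function $\psi\in L^2$ with $\E[\psi(U_1)^2X_{11}^2]<\infty$, possibly zero,
and let
\[
w_j=N^{-1/2}\sum_i\psi(U_i)\varepsilon_{ij}.
\]
These auxiliary variables will identify the mean in Section~\ref{sec:mean}. From
now on the row marks are $\alpha_i$ and the column marks are $(\gamma_j,w_j)$. They
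are bounded in $L^2$, by \eqref{eq:apriori} and because
$\E[w_1^2]=\E_u\E_v[S\psi^2]$. For a limit point $(\sP,\sQ)$, let $\bar\alpha(u)$
and $A(u)$ be the first and second moments of $\alpha$ under $\sP(\cdot\mid u)$.
Let $\Gamma(v)$ be the second moment of $\gamma$ under $\sQ(\cdot\mid v)$. These
functions may be random, and statements about them hold almost surely. Put
\[
\tau_\infty=\phi\,\E_v[S\Gamma].
\]

\begin{lemma}\label{lem:cavity}
Every limit point satisfies
\[
A\ge\bar\alpha^2+a^2\tau_\infty,\qquad\Gamma\ge b^2\,\E_u[SA].
\]
Moreover, jointly with the empirical measures,
$d^{-1}\sum_j\gamma_jw_j\Rightarrow\E_v\big[b\,\E_u[S\psi\bar\alpha]\big]$.
\end{lemma}

\begin{proof}
Fix a level $L$ such that, almost surely, $\sP(|\alpha|=L)=\sQ(|\gamma|=L)=0$.
This excludes only countably many values.

\emph{Deleting a column.} Let $I_L=\{i:|\alpha_i^{[1]}|\le L\}$. Define two random
vectors in $\R^2$ by
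\[
\xi_n=\frac1{\sqrt N}\sum_{i\in I_L}\varepsilon_{i1}\big(\alpha_i^{[1]},\psi(U_i)\big),
\qquad
\rho_n=\Big(\frac1{\sqrt N}\sum_iX_{i1}\alpha_i^{[1]},\,w_1\Big)-\xi_n .
\]
Let $\mathcal G$ be generated by all the $U_i$ and $V_j$, the other columns, and
the $\varepsilon_{i1}$ with $i\notin I_L$. The vector $\rho_n$ is
$\mathcal G$-measurable. By \eqref{eq:change}, the pair $(\sP_n,\sQ_n)$ is within
$o_\PP(1)$ of a $\mathcal G$-measurable pair in the bounded Lipschitz distance.

Given $\mathcal G$, the summands of $\xi_n$ are independent and centered. Their
norms are at most $N^{-1/2}|\varepsilon_{i1}|(L+|\psi(U_i)|)$, and the variables
$|\varepsilon_{i1}|(L+|\psi(U_i)|)$ have a fixed square integrable law. So the
conditional Lindeberg sums tend to zero in expectation. By
Lemma~\ref{lem:limits}, the conditional covariance of $\xi_n$ converges to
$M_L(V)$, where
\[
M_L(v)=\int S(u,v)\one_{|\alpha|\le L}
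\begin{pmatrix}\alpha^2&\alpha\psi(u)\\\alpha\psi(u)&\psi(u)^2\end{pmatrix}d\sP .
\]
By \eqref{eq:col} and Lemma~\ref{lem:diag},
$\rho_n+\xi_n=(\gamma_1/b(V_1),w_1)+o_\PP(1)$. In particular $\rho_n$ is tight.
Pass to a further subsequence and apply the central limit theorem given
$\mathcal G$. In the limit,
\[
(\gamma/b(V),w)=\rho+\xi,\qquad\text{where }\xi\sim\mathcal N(0,M_L(V))
\text{ given }(\sP,\sQ,V,\rho).
\]
Hence the covariance matrix $M(v)$ of $(\gamma/b(v),w)$ under $\sQ(\cdot\mid v)$
satisfies $M\succeq M_L$. Letting $L\to\infty$ gives $M\succeq M_\infty$. The first
diagonal entry yields $\Gamma\ge b^2\E_u[SA]$.

The second diagonal entry of $M_\infty$ is $\E_u[S\psi^2]$, whereas Fatou's lemma
gives $\E\int w^2d\sQ\le\E_u\E_v[S\psi^2]$. So equality holds in Fatou's lemma, and
$w_1^2$ is uniformly integrable. It also follows that $w$ has mean zero given $v$,
and that the second diagonal entry of $M-M_\infty$ vanishes. As this matrix is
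positive semidefinite, its off-diagonal entry vanishes too. Thus
$\int\gamma w\,d\sQ=\E_v[b\,\E_u[S\psi\bar\alpha]]$. The last claim follows because
$\gamma_1w_1$ is uniformly integrable.

\emph{Deleting a row.} Starting from \eqref{eq:row}, write
\begin{equation}\label{eq:split}
Y_0-\hat Y=\rho_n'+\xi_n',\qquad
\xi_n'=-\frac{\sqrt N}d\sum_{j:\,|\gamma_j^{(0)}|\le L}\varepsilon_{0j}\gamma_j^{(0)}.
\end{equation}
Condition on all the $U_i$ and $V_j$, the other rows, and the $\varepsilon_{0j}$
that do not appear in $\xi_n'$. Row $0$ contributes
$N^{-1/2}\psi(U_0)\varepsilon_{0j}$ to $w_j$, so its effect on $(\sP_n,\sQ_n)$ is
again negligible. The argument above gives, in the limit,
\begin{equation}\label{eq:rowlimit}
\alpha/a(U)=\rho'+\xi',\qquad\text{where }\xi'\sim\mathcal N(0,\tau_L(U))
\text{ given }(\sP,\sQ,U,\rho'),
\end{equation}
with $\tau_L(u)=\phi\int S(u,v)\gamma^2\one_{|\gamma|\le L}\,d\sQ$. Since $\tau_L$
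increases to $\tau_\infty$, we obtain $A-\bar\alpha^2\ge a^2\tau_\infty$.
\end{proof}

These bounds discard the fluctuations of the signal and the contribution of the
large coordinates. The next lemma gives a condition under which nothing has been
lost.

\begin{lemma}\label{lem:saturation}
Every limit point satisfies $\E_u[y\bar\alpha]\ge\E_u[\bar\alpha^2/a]$. If equality
holds, then
\[
A=\bar\alpha^2+a^2\tau_\infty,\qquad
\tau_\infty=\frac1a\sum_{k\ge1}T^k(\bar\alpha^2/a),\qquad
\eta_1\E_uA+\eta_2\E_v\Gamma=\E_u[y\bar\alpha].
\]
\end{lemma}

\begin{proof}
Put $h=A/a$ and $g=\bar\alpha^2/a$. By Lemma~\ref{lem:cavity},
$\Gamma\ge b\,\E_u[\pi h]$, and therefore
\begin{equation}\label{eq:super}
h\ge g+a\tau_\infty\ge g+Th .
\end{equation}
Iterating gives $h\ge h_0:=\sum_{k\ge0}T^kg$. We now use, in turn, the limit of
\eqref{eq:energy} with Fatou's lemma, then \eqref{eq:kappa}, and then
\eqref{eq:mass}:
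\[
\E_u[y\bar\alpha]\ge\eta_1\E_uA+\eta_2\E_v\Gamma\ge\E_u[\kappa h]
\ge\E_u[\kappa h_0]=\E_u[g].
\]
If the two ends are equal, then $h=h_0$ because $\kappa>0$. Since $h_0=g+Th_0$,
both inequalities in \eqref{eq:super} are then equalities.
\end{proof}

\subsection{The mean of the MNLS estimator}\label{sec:mean}

\begin{lemma}\label{lem:mean}
If $y=f+e$ is regular, then $\bar\alpha=ae$ for every limit point.
\end{lemma}

\begin{proof}
Suppose first that $y=e'$, with $e'$ as in Definition~\ref{def:regular}. Take
$\psi=ae'$ in Section~\ref{sec:cavity}, which is allowed because $a$ is bounded.
Multiply the equation $y=\eta_1\alpha+\sX\vartheta$ by $\psi/N$. On $\Ev_+$ this
gives
\begin{equation}\label{eq:test}
\frac{\psi^Ty}N=\eta_1\frac{\psi^T\alpha}N+\frac1d\sum_j\gamma_jw_j
+\frac1d\sum_j\gamma_j\zeta(V_j),\qquad
\zeta=\frac1{\sqrt N}\sum_i\psi(U_i)m(U_i,\cdot).
\end{equation}

We claim that the last term tends to zero in probability. Expand
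$\zeta=\sum_l\zeta_l\chi_l$. Since $\psi\perp\varphi_l$, we have
$\E[\zeta_l^2]=\sigma_l^2\E_u[\psi^2\varphi_l^2]$. These numbers do not depend on
$n$, and their sum is $\E_u\E_v[\psi^2m^2]<\infty$. By the Cauchy--Schwarz
inequality and \eqref{eq:apriori}, the indices $l>k$ contribute an amount that
tends to zero in $L^1$ as $k\to\infty$, uniformly in $n$. For fixed $l$,
Lemma~\ref{lem:signal} and $G^T=JGJ$ give
\[
\frac1d\sum_j\gamma_j\chi_l(V_j)=\frac{(0,\chi_l)^TG(y,0)}{\sqrt{Nd}}=o_\PP(1).
\]
This proves the claim.

Now pass to the limit in \eqref{eq:test}, using Lemma~\ref{lem:cavity} and
\eqref{eq:scaling}:
\[
\E_u[ae'^2]=\E_u\big[\psi\bar\alpha\,(\eta_1+\E_v[Sb])\big]=\E_u[e'\bar\alpha].
\]
Fubini's theorem applies because $\E_u|e'\bar\alpha|<\infty$. By
Lemma~\ref{lem:saturation}, the right side is at least $\E_u[\bar\alpha^2/a]$.
Expanding the square shows that $\E_u[(\bar\alpha-ae')^2/a]\le0$. So
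$\bar\alpha=ae'$.

The conclusion of the lemma is equivalent to the statement that
$g^T\alpha/N\to\E_u[gae]$ in probability for every $g\in L^2$. We have proved this
for $y=e'$. For $y\in\F$ it holds with $e=0$, by Lemma~\ref{lem:signal}. The vector
$\alpha$ is linear in $y$, so the general case follows from \eqref{eq:apriori} by
approximating $e$.
\end{proof}

\begin{lemma}\label{lem:regular}
A well specified response is regular, with $f=f^*$. Every $y\in L^2$ is regular if
$\dim\F<\infty$ or if $\E[X_{11}^2\mid U_1]$ is bounded.
\end{lemma}

\begin{proof}
In the well specified case, $a$ and the elements of $\F$ are functions of $U'$, and
$e=y-f^*$ has mean zero given $U'$. As $k\to\infty$, the functions
\[
e'=\one\{\E[X_{11}^2\mid U']\le k\}
\big(e\one_{|e|\le k}-\E[e\one_{|e|\le k}\mid U']\big)
\]
approximate $e$ as required.

If $\dim\F<\infty$, then the $a$-weighted projection $f$ exists, and $e=y-f$ lies
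in the closed subspace $\{e:ae\perp\F\}$, which has finite codimension. The
functions with $\E[e'(U_1)^2X_{11}^2]<\infty$ form a dense subspace of $L^2$. A
dense subspace meets a closed subspace of finite codimension in a dense subset of
the latter.

If $\E[X_{11}^2\mid U_1]$ is bounded, then $a$ is bounded away from zero by
\eqref{eq:scaling}. The weighted projection exists, and we take $e'=e$.
\end{proof}

\subsection{Conclusion of the proof of Theorems~\ref{thm:consistency}
and~\ref{thm:limit}}

\paragraph{The limit law.}
Let $y=f+e$ be regular. Since $ae\perp\F$, the function $f$ is the minimizer in
\eqref{eq:limit}. By \eqref{eq:mass}, $\tau$ is finite. Lemma~\ref{lem:mean} gives
\[
\E_u[y\bar\alpha]=\E_u[ae^2]=\E_u[\bar\alpha^2/a].
\]
So equality holds in Lemma~\ref{lem:saturation}. Hence $\tau_\infty=\tau$, and
$\alpha/a(u)$ has mean $e(u)$ and variance $\tau(u)$ under $\sP(\cdot\mid u)$. By
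\eqref{eq:rowlimit},
\[
\E[(\rho'-e(U))^2\mid\sP,\sQ,U]=\tau(U)-\tau_L(U),
\]
which tends to zero almost surely as $L\to\infty$. Let $n\to\infty$ and then
$L\to\infty$ in \eqref{eq:split}. We find that $\rho_n'-e(U_0)$ tends to zero in
probability, and that the conditional law of $\xi_n'$ approaches
$\mathcal N(0,\tau(U_0))$. The conditioning includes $\D$ and $U_0$, and
$\hat Y=f(U_0)+(e(U_0)-\rho_n')-\xi_n'$. Every subsequence has a limit point, so
the first part of Theorem~\ref{thm:limit} follows.

\paragraph{Uniform integrability.}
Under either hypothesis of the second part, $y$ is regular for all admissible
$\eta_1,\eta_2$, by Lemma~\ref{lem:regular}. We show that $\alpha_0^2$ and
$\gamma_1^2$ are uniformly integrable.

Consider case (III). The left side of \eqref{eq:energy} tends to $\E_u[ae^2]$ in
probability. It is at most $C_0\|y\|^2/N$, which is uniformly integrable. So
$\eta_1\E[\alpha_0^2]+\eta_2\E[\gamma_1^2]\to\E_u[ae^2]$. By
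Lemma~\ref{lem:saturation}, this limit is the same combination of the second
moments of the limit laws. As $\eta_1,\eta_2>0$, both second moments converge,
which gives uniform integrability.

In cases (I) and (II), the matrix $H+\epsilon I$ falls under case (III), and
$\|(H+\epsilon I)^{-1}-G\|\le C\epsilon$ on $\Ev_+$ for small $\epsilon$. So
$\alpha_0$ and $\gamma_1$ are within $C\epsilon$ in $L^2$ of variables with
uniformly integrable squares. Since $\epsilon$ is arbitrary, the claim follows.

\paragraph{The risk for bounded entries.}
Let $\Ev_0\in\D$ be the good event of Lemma~\ref{lem:inverse} for the training
matrix. On $\Ev_0\cap\Ev_+$, \eqref{eq:row} gives $|Y_0-\hat Y|\le C|\alpha_0|$. On
$\Ev_0\setminus\Ev_+$ we have $(Y_0-\hat Y)^2\le C\sum_{i=0}^nY_i^2$, and
\[
\E\Big[\one_{\Ev_+^c}\sum_iY_i^2\Big]=N\,\E[Y_0^2\one_{\Ev_+^c}]\le CNe^{-cd}.
\]
So $(Y_0-\hat Y)^2\one_{\Ev_0}$ is uniformly integrable, and
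$\E[R_n\one_{\Ev_0}]\to\E_u[e^2+\tau]<\infty$. The first part of the theorem,
applied to truncated squares, gives $R_n\ge\E_u[e^2+\tau]-o_\PP(1)$. These two
facts together imply convergence in probability.

\paragraph{The risk when $\dim\F<\infty$ and $t$ is bounded.}
We use \eqref{eq:risk}. By \eqref{eq:change} and the uniform integrability of
$\gamma_1^2$,
\[
\sum_jt(V_j)\hat\theta_j^2=\frac Nd\int t\gamma^2\,d\sQ_n+o_\PP(1)
\to\phi\,\E_v[t\Gamma]=\E_u[\tau].
\]
Let $\hat f=\sum_j\hat\theta_jm(\cdot,V_j)\in\F$. Given $(\D,U_0)$, the prediction
has mean $\hat f(U_0)$, and its variance is $O_\PP(1)$ by the last display. Weak
convergence with bounded variances implies convergence of the means. So
$\hat f(U_0)-f(U_0)\to0$ in probability. On a finite dimensional space, convergence
in measure implies convergence in $L^2$. Hence the first term of \eqref{eq:risk}
tends to $\E_u[e^2]$. This completes the proof of Theorem~\ref{thm:limit}.

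\paragraph{Consistency.}
Pass to a subsequence with $n/d\to\phi<p$. Interpolation follows from
Lemma~\ref{lem:inverse}. By Lemma~\ref{lem:regular}, Theorem~\ref{thm:limit}
applies with $f=f^*$. So consistency along this subsequence is equivalent to
$\tau=0$. This holds if $\phi=0$. If $\phi>0$, then $T1>0$ almost everywhere,
because $\E_v\pi=1$ and the set of $v$ with $\E_u\pi=0$ has no mass under $\pi$.
Since $R^*>0$, we get $\E_u[a\tau]\ge\E_u[ae^2\,T1]>0$. This proves
Theorem~\ref{thm:consistency}.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:finiteproof}

We prove \eqref{eq:bias} for $1\le n\le pd/2$. Let $N=n+1$, and let $X$ be the
matrix with rows $X_0,\dots,X_n$. Proposition~\ref{prop:lsv}, applied given the
latent variables, shows that $\Ev_+=\{XX^T\succeq c_0dI\}$ has probability at least
$1-e^{-cd}$ for some $c_0>0$. Let $P$ and $P_+$ be the orthogonal projections on
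the null spaces of $\bm X$ and $X$. Put
\[
r=X_0^TP\theta,\qquad\alpha=d(XX^T)^{-1}X\theta\ \text{ on }\Ev_+,\qquad
\alpha=0\ \text{ elsewhere}.
\]
Then $\E[r^2]=\E[B_{\bm X}(\theta)^2]$, and the coordinates of $\alpha$ are
exchangeable. On $\Ev_+$ we have $\alpha_0=dr/\|PX_0\|^2$ and
$c_0d\le\|PX_0\|^2\le d$, so that
\begin{equation}\label{eq:ralpha}
|r|\le|\alpha_0|\le|r|/c_0 .
\end{equation}
Write $\|z\|_\Sigma=\|\Sigma^{1/2}z\|$, $\bar\theta=(I+N\Sigma/d)^{-1}\theta$ and
$\beta=\|\bar\theta\|_\Sigma^2$. Up to a factor $4$, $\beta$ is the sum in
\eqref{eq:bias}.

\paragraph{Upper bound on the bias.}
We have $\theta=\bar\theta+X^TX\bar\theta/d+\zeta$, where
$\zeta=(N\Sigma-X^TX)\bar\theta/d$ is a sum of independent centered vectors. As
$\|X_i\|^2\le d$, we get $\E\|\zeta\|^2\le N\beta/d$. On $\Ev_+$,
\[
\alpha=d(XX^T)^{-1}X\bar\theta+X\bar\theta+d(XX^T)^{-1}X\zeta,
\qquad\text{so}\qquad\|\alpha\|\le C\|X\bar\theta\|+C\sqrt d\,\|\zeta\| .
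\]
Hence $\E[\alpha_0^2]=\E\|\alpha\|^2/N\le C\beta$. We conclude by using
\eqref{eq:ralpha} on $\Ev_+$ and $r^2\le d\|\theta\|^2$ on its complement.

\paragraph{Lower bound on the bias.}
Let $z=(I+N\Sigma/d)^{-2}\theta$. Then $z^T\Sigma\theta=\beta$, while
$\|z\|_\Sigma$ and $(N/d)\|\Sigma z\|_\Sigma$ are at most $\sqrt\beta$. On $\Ev_+$,
\[
\theta=P_+\theta+X^T\alpha/d=P\theta-\alpha_0PX_0/d+X^T\alpha/d .
\]
Since $\|\Sigma\|\le d$, we have $\|PX_0\|_\Sigma\le d$. Taking the inner product
with $\Sigma z$ gives
\[
\beta\one_{\Ev_+}\le\sqrt\beta\,\big(B_{\bm X}(\theta)+|\alpha_0|\big)
+\frac1d\sum_{i=0}^n|X_i^T\Sigma z|\,|\alpha_i| .
\]
Take expectations and use the Cauchy--Schwarz inequality and \eqref{eq:ralpha}.
This yields $\beta\,\PP(\Ev_+)\le C\sqrt\beta\,(\E[r^2])^{1/2}$, which is the lower
bound.

\paragraph{The variance.}
Let $\Ev=\{\bm X\bm X^T\succeq c_0dI\}$, which contains $\Ev_+$. Let $P_-$ be the
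projection on the orthogonal complement of $X_2,\dots,X_n$. On $\Ev$, the first
column of $\bm X^\dagger$ is $P_-X_1/\|P_-X_1\|^2$, and
$c_0d\le\|P_-X_1\|^2\le d$. By exchangeability, $\E[\mathcal V_{\bm X}\one_\Ev]$ is
within constant factors of
\[
\frac{\sigma^2n}{d^2}\,\E[(X_0^TP_-X_1)^2\one_\Ev].
\]
Removing the indicator changes the expectation by at most $d^2e^{-cd}$. Given
$X_1$, what remains is the expected squared bias at $\theta=X_1$ with $n-1$
samples. We apply \eqref{eq:bias} and use $\E[(q_j^TX_1)^2]=\lambda_j$. Up to
exponentially small errors, the expectation is of order
$\sum_j\lambda_j^2/(1+n\lambda_j/d)^2$. This sum is bounded below by a constant,
because $\|\Sigma\|\ge\Tr\Sigma/d\ge p\delta^3$. So the errors are absorbed for
$d\ge C$, and \eqref{eq:var} follows.\qed

\appendix

\section{On the behaviour of the smallest singular value}\label{app:lsv}

The entries below need not be centered or identically distributed, and some of
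them may be constant.

\begin{proposition}\label{prop:lsv}
Let $\delta,\epsilon,p\in(0,1]$ and $K\ge1$. There are $c>0$ and $d_0$, depending
only on these numbers, with the following property. Let $X$ be an $N\times d$
matrix with independent entries, where $d\ge d_0$ and $N\le(p-\epsilon)d$. Suppose
that every row has at least $pd$ entries that are $\delta$-noisy. Then
\[
\PP\Big(\min_{\|z\|=1}\|X^Tz\|\le c\sqrt d,\ \ \|X\|_F^2\le K^2Nd\Big)\le e^{-cd}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal L(\xi,h)=\sup_x\PP(|\xi-x|\le h)$. The inequality of \citet{Ro61}
states that, for independent $\xi_i$ and $0<h_i\le h$,
\[
\mathcal L\Big(\sum_i\xi_i,h\Big)\le
Ch\Big(\sum_ih_i^2\big(1-\mathcal L(\xi_i,h_i)\big)\Big)^{-1/2},
\]
with a universal constant $C$. Let $I_j$ be the set of $i$ for which $X_{ij}$ is
$\delta$-noisy. For $\rho>0$ put $\Lambda(z)=\sum_i\min(z_i^2,\rho^2)$, and let
$\Lambda_j(z)$ be the same sum over $I_j$. Taking $h_i=\delta\min(|z_i|,\rho)$
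gives
\begin{equation}\label{eq:smallball}
\PP(|(X^Tz)_j|\le h)\le Ch\,(\delta^3\Lambda_j(z))^{-1/2}\qquad\text{for }h\ge\rho .
\end{equation}
Every $i$ belongs to at least $pd$ of the sets $I_j$. So for any nonnegative
weights on the rows and any $\nu\in(0,p)$,
\begin{equation}\label{eq:count}
\text{at least $(p-\nu)d$ of the sets $I_j$ carry a fraction $\nu$ or more of the
total weight.}
\end{equation}

\emph{A fixed vector.} Let $\|z\|\ge1/2$. By \eqref{eq:count}, at least $pd/2$
columns have $\sum_{i\in I_j}z_i^2\ge p/8$. Consider such a column, and let $h_0$
be a small constant. If $|z_i|>h_0$ for some $i\in I_j$, then
$|(X^Tz)_j|>\delta h_0$ with probability at least $\delta$. Otherwise
\eqref{eq:smallball}, with $\rho=h=h_0$, shows that $|(X^Tz)_j|>h_0$ with
probability at least $1/2$. The columns are independent, so Chernoff's inequality
gives a constant $c_1\in(0,1)$ with
\begin{equation}\label{eq:fixed}
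\PP(\|X^Tz\|\le c_1\sqrt d)\le e^{-c_1d}.
\end{equation}

\emph{Rounding.} Fix a matrix with $\|X\|_F^2\le K^2Nd$, a unit vector $z$ and
$r\le1/2$. Round the coordinates of $z$ independently and without bias to
neighboring multiples of $r/\sqrt N$. The result $z'$ satisfies $\|z'-z\|\le r$.
Over the rounding, $\E\|X^T(z'-z)\|^2\le K^2r^2d$ and
$\PP(z_i'\ne0)\le\min(1,\sqrt N|z_i|/r)$. By Markov's inequality, some outcome
satisfies
\begin{equation}\label{eq:round}
\|X^T(z'-z)\|\le2Kr\sqrt d,\qquad
|\operatorname{supp}z'|\le2\sum_i\min(1,\sqrt N|z_i|/r).
\end{equation}
We split the unit sphere according to whether $\Lambda(z)\le\ell^2$. The constant
$\ell$ is chosen first, then $\rho$, and then $d_0$.

\emph{Vectors with $\Lambda(z)\le\ell^2$.} Take $r=c_1/(4K)$. If
$\|X^Tz\|\le c_1\sqrt d/2$, then $\|X^Tz'\|\le c_1\sqrt d$. At most $\rho^{-2}$
coordinates of $z$ exceed $\rho$ in absolute value, and the others have $\ell^1$
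norm at most $\ell\sqrt N$. So for $d\ge d_0$,
\[
|\operatorname{supp}z'|\le2\rho^{-2}+2N\ell/r\le3\ell d/r .
\]
The integer vector $\sqrt Nz'/r$ therefore has $\ell^1$ norm at most
$k=\lfloor2d\sqrt{3\ell/r^3}\rfloor$. There are at most $\binom{2d+k}k$ such
vectors. For $\ell$ small enough, independently of $\rho$, this is at most
$e^{c_1d/2}$. By \eqref{eq:fixed} and a union bound, this case has probability at
most $e^{-c_1d/2}$.

\emph{Vectors with $\Lambda(z)>\ell^2$.} Take $r=\rho\le\ell/2$. Since
$\sqrt\Lambda$ is $1$-Lipschitz, $\Lambda(z')\ge\ell^2/4$. If
$\|X^Tz\|\le K\rho\sqrt d$, then $\|X^Tz'\|\le3K\rho\sqrt d$ by \eqref{eq:round}.
So all but $\epsilon d/4$ columns satisfy $|(X^Tz')_j|\le6K\rho/\sqrt\epsilon$. By
\eqref{eq:count}, at least $(p-\epsilon/4)d$ columns have
$\Lambda_j(z')\ge\epsilon\ell^2/16$. For a fixed $z'$ and small $\rho$,
\eqref{eq:smallball} and a union bound over sets of columns show that this event
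has probability at most $2^d(C\rho)^{(p-\epsilon/2)d}$, where $C$ does not depend
on $\rho$. By comparison of volumes, there are at most
$(C/\rho)^N\le(C/\rho)^{(p-\epsilon)d}$ possible vectors $z'$. The total
probability is at most $(C\rho^{\epsilon/2})^d$, which is at most $e^{-d}$ for
$\rho$ small enough.
\end{proof}

\end{document}
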